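# Sharp Coordinatewise Error Bounds for $L_1$-norm Support Vector Machine Coefficients in Ultra-high Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng, Wang and Wu (2016) bounded the $L_2$ error of the $L_1$-norm support vector machine (SVM) by $O_p(\sqrt{q\log p/n})$, where $n$ is the sample size and $q$ of the $p$ features are relevant. We determine the order of the error in every $L_m$ norm, $1\le m\le\infty$. For a smooth population loss whose inverse Hessian has bounded absolute row sums, it is
$$q^{1/m}\sqrt{\log p/n}+q\log p/n$$
whenever $q\log p/n$ is small. In particular, every coefficient has error $O_p(\sqrt{\log p/n})$ when $q^2\log p=O(n)$. A matching lower bound shows that this sparsity condition cannot be relaxed, even for two spherical Gaussian classes. For Gaussian discriminant, probit and logistic models, however, the second term is only a change of scale: a nonzero SVM solution, suitably rescaled, is within $O_p(\sqrt{\log p/n})$ of the Bayes direction in every coordinate, with no sparsity assumption. As an application, we obtain the oracle property of non-convex penalized SVM for weaker signals.

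**Keywords:** $L_1$-norm SVM, coordinatewise error bound, stopping set, feature ranking, oracle property, ultra-high dimension

## 1. Introduction

The coefficients of a sparse linear classifier are usually read one at a time. Features are ranked by their magnitudes, and algorithms for non-convex penalties decide from each initial coefficient whether to keep penalizing it. These uses call for a bound on the largest coordinate error.

The theory of the $L_1$-norm SVM has mostly concerned the total error. Koo et al. (2008) studied SVM coefficients for fixed $p$, and Peng et al. (2016, Theorem 4) obtained the $L_2$ rate $\sqrt{q\log p/n}$ for $p\gg n$. Later work on Lipschitz losses with $L_1$ or Slope penalties replaced $\log p$ by $\log(ep/q)$ and weakened the conditions on the design (Alquier et al., 2019; Dedieu, 2019; Chinot et al., 2020). An $L_2$ bound still allows the whole error to sit in one coordinate, and so can lose a factor $\sqrt q$.

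Coordinatewise bounds are known for smooth losses (van de Geer, 2014). For least squares with Gaussian design they extend beyond $q\approx\sqrt n$ (Javanmard and Montanari, 2018; Bellec and Zhang, 2022). Work on individual SVM coefficients has concentrated on debiased estimators. It either smooths the loss (Zhou et al., 2026) or controls the discontinuous subgradient uniformly over sparse vectors (Lian and Fan, 2018). Uniform bounds of this kind leave a remainder of order $(q\log p/n)^{3/4}$, which is $O(\sqrt{\log p/n})$ only if $q^3\log p=O(n)$.

We prove three results about the unmodified $L_1$-norm SVM.

1. Theorem 4 bounds the error in every $L_m$ norm. For $m=2$ it contains the known rate $\sqrt{q\log(ep/q)/n}$. For $m=\infty$ it gives $\sqrt{\log p/n}+q\log p/n$.
2. Theorem 5 gives a matching lower bound for all $m$ at once.
3. Theorem 6 shows that in Gaussian models the direction of the estimator is accurate to order $\sqrt{\log p/n}$ in every coordinate, whatever the value of $q$.

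The first result uses the fact that observations outside the margin do not affect the solution. Campi and Garatti (2021, 2023) used this fact to show that the fraction of support vectors estimates the probability of a margin violation. We need a weighted exponential version, and obtain it from the theory of stopping sets of Poisson processes (Zuyev, 1999; Last and Molchanov, 2022). The third result uses a dual certificate on a hyperplane, in the spirit of the primal-dual witness of Wainwright (2009).

Section 2 defines the estimator and Section 3 states the error bounds. Section 4 applies them to non-convex penalties, and Section 5 concludes. Proofs and a discussion of the conditions are in the appendices.

## 2. $L_1$-norm support vector machine

Let $(Y_i,X_i)$, $i\le n$, be independent copies of $(Y,X)$, where $P(Y=\pm1)=\pi_\pm>0$ and $X=(1,X_-^T)^T\in\mathbb R^{p+1}$. Coordinates are indexed by $0,\dots,p$, and the subscript "$-$" deletes coordinate $0$. Throughout, $p\ge n\ge3$. Write $Z=YX$, let $P$ also denote its law, and put
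$$L_n(\beta)=\frac1n\sum_{i=1}^n(1-Z_i^T\beta)_+,\qquad l_n(\beta)=L_n(\beta)+\lambda\|\beta_-\|_1 .$$
The $L_1$-norm SVM $\hat\beta$ minimizes $l_n$. Ties are broken by least Euclidean norm. Least-norm solutions of linear programs are semialgebraic, hence measurable, functions of the data.

For a matrix, $\|\cdot\|_{op}$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. We write $\phi,\Phi$ for the standard normal density and distribution function, and $\phi_\Sigma$ for the $N(0,\Sigma)$ density.

## 3. Error bounds of $L_1$-norm SVM in ultra-high dimension

### 3.1 Preliminaries

Let $\beta^*$ minimize $L(\beta)=E(1-Z^T\beta)_+$. Set $T=\{j\ge1:\beta_j^*\ne0\}$, $q=|T|\ge1$, $T_+=T\cup\{0\}$ and $h=\hat\beta-\beta^*$. With $V_\beta=\{z:z^T\beta\le1\}$, the population gradient and its sample version are
$$S(\beta)=-E\{Z\,I(Z\in V_\beta)\},\qquad \hat S(\beta)=-\frac1n\sum_{i=1}^nZ_iI(Z_i\in V_\beta).$$

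### 3.2 The tuning parameter and two facts about $\hat\beta$

For a large constant $C_0$ and a small constant $c_0$, we allow any deterministic $\lambda$ with
$$C_0\sqrt{\log(ep/q)/n}\le\lambda\le c_0/\sqrt q. \tag{1}$$
This includes the choice $\lambda\asymp\sqrt{\log p/n}$ of Peng et al. when $q\log p/n$ is small.

The first fact is that $\hat S-S$ concentrates at the random point $\hat\beta$ almost as well as at a fixed point. Neither $p$ nor $q$ enters.

**Lemma 1** *Let $\lambda\ge0$, and let $b$ be the least-norm minimizer of $l_n$ over a fixed linear subspace. For every law $P$ and every measurable $f$ with $\int e^fdP<\infty$,*
$$E\exp\Big\{\sum_{i=1}^nf(Z_i)I(Z_i\in V_b)-n\int_{V_b}(e^f-1)\,dP\Big\}\le e\sqrt n .$$
*Consequently, if $u$ is fixed, $Ee^{|u^TZ|/M}\le2$ and $0<t\le n/4$, then*
$$P\Big(u^T\{\hat S(b)-S(b)\}>4M\sqrt{t/n}\Big)\le e\sqrt n\,e^{-t}. \tag{2}$$

The second fact is that few observations lie exactly on the margin.

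**Lemma 2** *Suppose $X_-$ has a density in each class and $\lambda>0$. Almost surely:*

*(i) every $\beta$ with $\beta_-\ne0$ satisfies $Z_i^T\beta=1$ for at most $\|\beta_-\|_0+1$ indices $i$;*

*(ii) if a minimizer of $l_n$ has $\beta_-\neq0$, it is the only minimizer.*

### 3.3 Regularity conditions

Let $M,K,\kappa,r_0$ be positive constants.

**(C1)** $X_-$ has a density in each class, and $Ee^{|u^TX|/M}\le2$ for all unit vectors $u$ with $\|u\|_0\le2(q+1)$.

**(C2)** $\|\beta^*_-\|_2>r_0$, and there is a symmetric matrix $H$ with $\|H\|_{op}\le K$ such that $\|S(\beta^*+d)-Hd\|_2\le K\|d\|_2^2$ whenever $\|d\|_2\le r_0$.

**(C3)** $d^THd\ge\kappa\|d\|_2^2$ whenever $\|d\|_1\le4\sqrt q\|d\|_2$.

**Remark 1.** Condition (C1) allows unbounded features. It follows from (A1) and (A3) of Peng et al., because an almost sure bound on $n^{-1}\sum_i(u^TX_i)^2$ also bounds $(u^TX)^2$. Condition (C3) is a restricted eigenvalue condition on the Hessian $H$, like their (A4). Condition (C2) is not among their assumptions. It quantifies, uniformly in $p$, the Taylor expansion used in their equation (20), and Appendix B derives it from a Lipschitz conditional density. Their (A2), (A5) and (A6) are not used.

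### 3.4 An error bound in every norm

We first localize the estimator. The $L_2$ rate in the next lemma is known, and Belloni and Chernozhukov (2011) proved a similar sparsity bound for quantile regression. We include a proof under the present conditions.

**Lemma 3** *Under (C1)–(C3) there are constants $C_0,c_0,A_1,A_2$, depending only on $M,K,\kappa,r_0$, such that (1) implies, with probability at least $1-p^{-2}$,*
$$\|h\|_2\le A_1\sqrt q\,\lambda,\qquad 0<\|\hat\beta_-\|_0<A_2q .$$

**Theorem 4** *Under (C1)–(C3) there are constants $C_0,c_0,C$, depending only on $M,K,\kappa,r_0$, with the following property. If $\lambda$ satisfies (1), then with probability at least $1-3/p$ the minimizer of $l_n$ is unique and*
$$\|h\|_m\le Cq^{1/m}\lambda\quad(1\le m\le2),\qquad \|Hh\|_\infty\le C\big(\lambda+\sqrt{\log p/n}+q\lambda^2\big).$$
*If $H$ is invertible and $\Gamma=\|H^{-1}\|_\infty$, then on the same event*
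$$\|\hat\beta-\beta^*\|_m\le C\Gamma\big(\sqrt m\,q^{1/m}\lambda+q\lambda^2\big)\qquad(2\le m<\infty), \tag{3}$$
$$\|\hat\beta-\beta^*\|_\infty\le C\Gamma\big(\lambda+\sqrt{\log p/n}+q\lambda^2\big). \tag{4}$$
*When $\lambda\ge\sqrt{\log p/n}$, the factor $\sqrt m$ can be omitted.*

The factor $\Gamma$ has a familiar counterpart in sup-norm bounds for the Lasso, and is evaluated for Gaussian classes in Appendix B. If $\Gamma=O(1)$, $\lambda\asymp\sqrt{\log p/n}$ and $q^2\log p=O(n)$, then (4) reads
$$\max_j|\hat\beta_j-\beta_j^*|=O_p\big(\sqrt{\log p/n}\big).$$
This is smaller by a factor $\sqrt q$ than what Theorem 4 of Peng et al. gives for a coordinate.

### 3.5 A matching lower bound

Fix $\mu\in(0,1)$ with $\mu\Phi(1-\mu)=\phi(1-\mu)=:\phi_0$. Such a number exists because the difference of the two sides changes sign on $[0,1]$. For $q\ge2$ consider
$$\pi_\pm=\tfrac12,\qquad X_-\mid Y\sim N(Y\mu u,I_p), \tag{5}$$
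where $u_1=2^{-1/2}$, $u_2=\dots=u_q=\{2(q-1)\}^{-1/2}$, and the other entries of $u$ are zero.

**Theorem 5** *In model (5), $\beta^*=(0,u^T)^T$, $H=\phi_0I$, and (C1)–(C3) hold with absolute constants. There are absolute constants $C_0,c_0,c>0$ such that, if $C_0\sqrt{\log p/n}\le\lambda\le c_0/\sqrt q$, then with probability at least $1-3/p$,*
$$\|\hat\beta_--\beta_-^*\|_m\ge c\,\big(q^{1/m}\lambda+q\lambda^2\big)\qquad\text{for all }1\le m\le\infty .$$

For these $\lambda$, Theorem 4 therefore gives the exact order of the error in every norm. The term $q\lambda^2$ is present even when the Hessian is a multiple of the identity.

### 3.6 The direction of $\hat\beta$ without sparsity

A positive rescaling of $\hat\beta$ changes neither the classifier nor the ranking of features. Under the following condition, a rescaling removes the term $q\lambda^2$.

**(G)** For some $x_0\in\mathbb R^p$, the density of $X_--x_0$ given $Y=y$ is $\phi_\Sigma(x)\exp\{\psi_y(y\theta^Tx)\}$. Here $\Sigma$ is positive definite with diagonal entries at most one, $\theta^T\Sigma\theta=1$, and $\psi_\pm$ are concave and continuously differentiable with $\psi_\pm'>0$.

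Affine $\psi_\pm$ give two Gaussian classes with a common covariance. The choice $\psi_y(t)=\log\{F(yb_0+b_1t)/\pi_y\}$, with $b_1>0$ and $F$ the normal or logistic distribution function, gives probit or logistic regression with Gaussian design. Both types of model simulated by Peng et al. are thus covered. The Bayes rule has direction $\theta$. By Jensen's inequality, $\beta^*_-$ is a multiple of $\theta$, as in Li and Duan (1989).

**Theorem 6** *Assume only (G). There are constants $C_0,c_0,C$, depending only on $\pi_\pm$ and $\psi_\pm$, with the following property. If $\log p\le c_0n$ and $\lambda\ge C_0\sqrt{\log p/n}$, then with probability at least $1-C/p$, either $\hat\beta_-=0$ or there is $\hat c>0$ such that*
$$\|\hat\beta_-/\hat c-\theta\|_\infty\le C\|\Sigma^{-1}\|_\infty\,\lambda .$$

All $p$ entries of $\theta$ may be nonzero. The alternative $\hat\beta_-=0$ is visible in the output, and Lemma 3 excludes it under the conditions of Theorem 4. Otherwise the SVM correctly orders any two features whose values of $|\theta_j|$ differ by more than twice the bound.

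## 4. Application to non-convex penalized SVM in ultra-high dimension

Let $p_\nu$ be the SCAD or MCP penalty with level $\nu$ and shape parameter $a>1$. We use only that $p_\nu'(t)\ge(1-1/a)\nu$ for $0\le t\le\nu$ and $p_\nu'(t)=0$ for $t\ge a\nu$. One step of the local linear approximation algorithm, started at $\hat\beta$, solves
$$\min_\beta\ L_n(\beta)+\sum_{j=1}^pp_\nu'(|\hat\beta_j|)\,|\beta_j| . \tag{6}$$
The oracle problem minimizes $L_n$ over vectors supported on $T_+$.

The analysis of this algorithm (Fan et al., 2014; Zhang et al., 2016) requires an initial value within $\nu$ of $\beta^*$ in each coordinate. The bound of Peng et al. guarantees this only when $\nu$, and hence the smallest signal, is at least of order $\sqrt{q\log p/n}$. The coordinatewise bounds lower that level.

**Theorem 7** *Assume (C1)–(C3), $C_0\sqrt{\log p/n}\le\lambda\le c_0/\sqrt q$ and $\min_{j\in T}|\beta_j^*|\ge2(a+1)\nu$. Suppose that either*

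*(i) $H$ is invertible and $\nu\ge C\Gamma(\lambda+q\lambda^2)$, or*

*(ii) (G) holds, $\max(\|\Sigma\|_{op},\|\Sigma^{-1}\|_\infty)\le K$, and $\nu\ge C\lambda$.*

*Then, with probability at least $1-C/p$, problem (6) and the oracle problem have the same solutions. The constants depend only on $a,M,K,\kappa,r_0$ and, in case (ii), on $\pi_\pm,\psi_\pm$.*

In case (ii), signals of order $\sqrt{\log p/n}$ suffice for all $q$ up to a small multiple of $n/\log p$.

## 5. Conclusion and discussion

The largest coordinate error of the $L_1$-norm SVM has worst-case order $\sqrt{\log p/n}+q\log p/n$ under (C1)–(C3) with $\Gamma$ bounded and $\lambda\asymp\sqrt{\log p/n}$. The kink of the hinge loss adds nothing to this order. The second term is the second-order effect of shrinkage on the population gradient, and in Gaussian models it only changes the length of $\hat\beta_-$.

Theorem 5 concerns this estimator and is not a minimax statement. We have not identified the non-Gaussian designs for which the conclusion of Theorem 6 remains true.

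## Appendix A: Technical Proofs

The constants $C,c$ may change from line to line. Put
$$\varepsilon=\sqrt q\,\lambda,\qquad\tau_k=k\log(ep/k),\qquad\tau=\tau_q .$$
For $1\le k\le p$, $\tau_k$ is increasing and $\tau_k\ge\max\{k,\log(ep)\}$. Under (1), $\varepsilon\le c_0$ and $\tau/n\le\varepsilon^2/C_0^2$.

Let $\|v\|_{(q)}$ be the $L_2$ norm of the $q$ entries of $v$ that are largest in absolute value. Taking a $1/2$-net on each support gives a set $\mathcal N$ of $q$-sparse unit vectors with
$$|\mathcal N|\le\tbinom{p+1}{q}5^q\le e^{4\tau},\qquad \|v\|_{(q)}\le2\max_{u\in\mathcal N}u^Tv .$$
Since $0\le e^x-1-x\le x^2e^{|x|}/2$ and $x^2\le3e^{|x|/2}$, any $U$ with $Ee^{|U|}\le2$ satisfies
$$E(e^{\gamma U}-1-\gamma U)\le3\gamma^2\qquad(0\le\gamma\le1/2). \tag{7}$$

**Proof of Lemma 1.** For a tuple $z=(z_1,\dots,z_r)$ of any length $r\ge0$, let $b(z)$ be the least-norm minimizer over the given subspace of
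$$F_z(\beta)=\sum_{i\le r}(1-z_i^T\beta)_++n\lambda\|\beta_-\|_1 .$$
The factor $n\lambda$ does not vary with $r$. By convexity, whether $\beta=b(z)$ depends only on $F_z$ near $\beta$. If $z_i\notin V_\beta$ for all $i\notin J$, then $F_z=F_{z_J}$ near $\beta$, so $\beta=b(z)$ if and only if $\beta=b(z_J)$.

Let $\mathcal A_k$ be the set of $k$-tuples $z$ whose entries all lie in $V_{b(z)}$. It follows that
$$\{i:z_i\in V_{b(z)}\}=J\iff z_J\in\mathcal A_{|J|}\ \text{ and }\ z_i\notin V_{b(z_J)}\text{ for all }i\notin J, \tag{8}$$
and in that case $b(z)=b(z_J)$.

For $g\in\{0,f\}$, let $f_\beta$ equal $f$ on $V_\beta$ and $g$ elsewhere. With $b_r=b(Z_1,\dots,Z_r)$, define
$$Q(g)=\sum_{r\ge0}\frac{n^r}{r!}\,E\exp\Big\{\sum_{i\le r}f_{b_r}(Z_i)-n\int e^{f_{b_r}}dP\Big\}.$$
Split each expectation according to the set $J$ in (8), and write $k=|J|$, $l=r-k$. By independence and Tonelli's theorem,
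$$
\begin{aligned}
Q(g)&=\sum_{k\ge0}\frac{n^k}{k!}\int_{\mathcal A_k}\exp\Big\{\sum_{i\le k}f(z_i)-n\int e^{f_{b(z)}}dP\Big\}\sum_{l\ge0}\frac1{l!}\Big(n\int_{V_{b(z)}^c}e^g\,dP\Big)^l\,dP^k(z)\\
&=\sum_{k\ge0}\frac{n^k}{k!}\int_{\mathcal A_k}\exp\Big\{\sum_{i\le k}f(z_i)-n\int_{V_{b(z)}}e^f\,dP\Big\}\,dP^k(z).
\end{aligned}
$$
This does not depend on $g$. The definition gives $Q(f)=1$, so $Q(0)=1$. The term $r=n$ of $Q(0)$ is the expectation in the lemma multiplied by $n^ne^{-n}/n!\ge1/(e\sqrt n)$. This proves the first claim.

For (2), take $f(z)=-\gamma u^Tz/M$ with $\gamma=\sqrt{t/n}$. By Markov's inequality and (7), outside an event of probability at most $e\sqrt ne^{-t}$,
$$(n\gamma/M)\,u^T\{\hat S(b)-S(b)\}\le t+3n\gamma^2=4t .\qquad\blacksquare$$

**Proof of Lemma 2.** Condition on the labels. Let $J$ be the support of $\beta_-$, $k=|J|\ge1$, and $\mathcal M=\{i:Z_i^T\beta=1\}$. There are finitely many index sets and sign patterns, so we may treat them as fixed.

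(i) Suppose $\mathcal M$ contains $k+2$ indices, and fix $j\in J$. On these indices, column $j$ of the design lies in the span of the label vector, the constant vector and the other $k-1$ columns in $J$. Given those columns, this is a proper subspace of $\mathbb R^{k+2}$ and column $j$ has a density. The event has probability zero.

(ii) Let $\beta$ be a minimizer, and let $z_i\in\mathbb R^{k+1}$ be the restriction of $Z_i$ to $J\cup\{0\}$. By optimality,
$$v=n\lambda(0,\operatorname{sign}\beta_J)-\sum_{i:Z_i^T\beta<1}z_i$$
lies in the span of $\{z_i:i\in\mathcal M\}$.

If $|\mathcal M|\le k$, the Gram determinant of these $|\mathcal M|+1$ vectors is a nonzero polynomial in the features. Indeed, $v$ can be made nonzero, and each $z_i$, $i\in\mathcal M$, ranges over an affine hyperplane that spans $\mathbb R^{k+1}$. Hence $|\mathcal M|\ge k+1$ almost surely.

For the same reason any $k+1$ of the $z_i$ are linearly independent, so $(J,\mathcal M)$ determines $\beta$. Only finitely many minimizers therefore have $\beta_-\ne0$. The set of minimizers is convex, and (ii) follows. $\blacksquare$

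**Proof of Lemma 3.** The localization follows van de Geer (2008). Define $N(d)=\|d\|_2+\|d\|_1/\sqrt q$, so that $|v^Td|\le\|v\|_{(q)}N(d)$. Put
$$\mathcal E(d)=L(\beta^*+d)-L(\beta^*),\qquad G(d)=L_n(\beta^*+d)-L_n(\beta^*)-\mathcal E(d).$$
Let $A_1=\max(1,16/\kappa)$, choose an integer $A_2$ with $\sqrt{A_2}>K(A_1+1)^2+2$, and set $A=5A_1+1+\sqrt{A_2}$.

Integrating (C2) gives $|\mathcal E(d)-d^THd/2|\le K\|d\|_2^3/3$ for $\|d\|_2\le r_0$. Thus, for small $c_0$ and $N(d)\le A\varepsilon$,
$$0\le\mathcal E(d)\le K\|d\|_2^2,\qquad\text{and}\qquad \mathcal E(d)\ge\tfrac\kappa4\|d\|_2^2\ \text{ if }\|d\|_1\le4\sqrt q\|d\|_2 . \tag{9}$$

*Step 1: the empirical process.* Let $U=\sup_{N(d)\le A\varepsilon}|G(d)|$ and $\gamma=\sqrt{\tau/n}\le1/2$, and let $\sigma_i$ be independent random signs. The hinge loss is 1-Lipschitz. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) therefore give, for every nonnegative convex increasing $\Psi$,
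$$E\Psi(U)\le E\Psi\Big(4A\varepsilon\,\Big\|n^{-1}\sum_i\sigma_iZ_i\Big\|_{(q)}\Big).$$
Using the net and (7),
$$E\exp\Big(\frac{n\gamma U}{8MA\varepsilon}\Big)\le\sum_{u\in\mathcal N}E\exp\Big(\frac\gamma M\sum_i\sigma_iu^TZ_i\Big)\le e^{7\tau}.$$
So $U\le72MA\varepsilon\sqrt{\tau/n}$ with probability at least $1-e^{-2\tau}\ge1-p^{-2}$. For $C_0\ge72MA$ this implies
$$|G(d)|\le\varepsilon^2\quad\text{whenever }N(d)\le A\varepsilon . \tag{10}$$

*Step 2: the $L_2$ bound.* Let $\mathcal K=\{d:l_n(\beta^*+d)\le l_n(\beta^*)\}$. If $d\in\mathcal K$ and $N(d)\le A\varepsilon$, then
$$\mathcal E(d)+\lambda\|d\|_1\le2\lambda\|d_{T_+}\|_1+\varepsilon^2\le3\varepsilon\|d\|_2+\varepsilon^2 .$$
If $\|d\|_2\ge\varepsilon$, this gives $\|d\|_1\le4\sqrt q\|d\|_2$, and then (9) gives $\|d\|_2\le16\varepsilon/\kappa$. In all cases $\|d\|_2\le A_1\varepsilon$, and the display yields $N(d)\le5A_1\varepsilon<A\varepsilon$.

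Since $\mathcal K$ is convex and contains $0$, these bounds hold on all of $\mathcal K$, in particular at $h$. For $A_1c_0\le r_0$ they also give $\hat\beta_-\ne0$.

*Step 3: sparsity.* By optimality, $-\lambda\hat s\in\partial L_n(\hat\beta)$ for a vector $\hat s$ with $\hat s_0=0$, $\|\hat s\|_\infty\le1$ and $\hat s_j=\operatorname{sign}\hat\beta_j$ on the support of $\hat\beta_-$. Suppose this support contains $k=A_2q$ indices. Let $d$ equal $\varepsilon\hat s/\sqrt k$ on them and zero elsewhere. Then $\|d\|_2=\varepsilon$ and $N(h-d)\le A\varepsilon$. The subgradient inequality, (9) and (10) give
$$\sqrt{A_2}\,\varepsilon^2=\lambda\hat s^Td\le L_n(\hat\beta-d)-L_n(\hat\beta)\le\mathcal E(h-d)+2\varepsilon^2\le\{K(A_1+1)^2+2\}\varepsilon^2 .$$
This contradicts the choice of $A_2$. $\blacksquare$

**Proof of Theorem 4.** Work on the event of Lemma 3. Uniqueness follows from Lemma 2. Since $\|h\|_0\le Cq$, the bounds for $m\le2$ follow from Hölder's inequality.

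The optimality conditions read $n^{-1}\sum_i\alpha_iZ_i=\lambda\hat s$. Here $\alpha_i\in[0,1]$ equals $1$ if $Z_i^T\hat\beta<1$ and $0$ if $Z_i^T\hat\beta>1$. Define
$$\xi=\hat S(\hat\beta)-S(\hat\beta),\qquad \zeta=\frac1n\sum_{i:Z_i^T\hat\beta=1}(1-\alpha_i)Z_i,\qquad \rho=S(\hat\beta)-Hh .$$
Then
$$Hh+\rho=S(\hat\beta)=-\lambda\hat s-\xi-\zeta, \tag{11}$$
and $\|\rho\|_2\le C\varepsilon^2$ by (C2).

*The term $\zeta$.* By Lemmas 2 and 3, the sum defining $\zeta$ has at most $A_2q$ terms, and $A_2q\le n$ for small $c_0$. For a fixed set $\mathcal M$ of $A_2q$ indices and $u\in\mathcal N$, (C1) gives
$$P\Big(\sum_{i\in\mathcal M}|u^TZ_i|>Mx\Big)\le2^{A_2q}e^{-x}.$$
Since $n\le p$, there are at most $e^{A_2\tau}$ such sets. Take $x=(2A_2+6)\tau$ and apply the union bound. With probability at least $1-p^{-2}$,
$$\|\zeta\|_{(q)}\le\frac2n\max_{u\in\mathcal N}\max_{|\mathcal M|=A_2q}\sum_{i\in\mathcal M}|u^TZ_i|\le\frac{C\tau}n\le\frac{C\varepsilon^2}{C_0^2}. \tag{12}$$

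*The term $\xi$.* For $k\le q$, at most $(4ep/k)^k\le e^{3\tau_k}$ vectors have $k$ entries equal to $\pm k^{-1/2}$ and the rest zero. Apply (2) to each of them with $t=6\tau_k\le n/4$. The total failure probability is at most $e\sqrt n\,q(ep)^{-3}\le1/p$. Outside this event, the $k$th largest absolute entry of $\xi$ satisfies
$$|\xi|_{[k]}\le C\sqrt{\log(ep/k)/n}\le C\lambda\big\{1+\sqrt{\log(q/k)}\big\}\qquad(1\le k\le q). \tag{13}$$

*Conclusion.* Equations (11), (12) and the case $k=1$ of (13) give the bound on $\|Hh\|_\infty$, and hence (4).

For (3), let $\xi'$ and $\zeta'$ retain the $q$ largest absolute entries of $\xi$ and $\zeta$. By (11)–(13),
$$Hh=v-\xi'-(\zeta'+\rho),\qquad\|v\|_\infty\le C\lambda,\qquad\|\zeta'+\rho\|_2\le C\varepsilon^2 .$$
Moreover,
$$\sum_{k\le q}\log^{m/2}(q/k)\le q\int_0^1\log^{m/2}(1/x)\,dx\le q\,m^{m/2},$$
so $\|\xi'\|_m\le C\sqrt m\,q^{1/m}\lambda$. If $\lambda\ge\sqrt{\log p/n}$, we have instead $\|\xi'\|_m\le q^{1/m}\|\xi\|_\infty\le Cq^{1/m}\lambda$.

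By symmetry and interpolation, $H^{-1}$ has operator norm at most $\Gamma$ for every $L_m$ norm. Restricting to the support of $h$, we obtain for $m\ge2$
$$\|h\|_m\le\|h\|_0^{1/m}\,\Gamma\|v\|_\infty+\Gamma\|\xi'\|_m+\Gamma\|\zeta'+\rho\|_2 .$$
This proves (3). $\blacksquare$

**Proof of Theorem 5.** In model (5), $Z_-\sim N(\mu u,I_p)$ is independent of $Z_0=Y$. For $\sigma=\|\beta_-\|_2>0$ put $x_y=(1-y\beta_0-\mu u^T\beta_-)/\sigma$, $y=\pm1$. Gaussian integration gives $S_0(\beta)=-\frac12\sum_yy\Phi(x_y)$ and
$$S_-(\beta)=B(\beta)(\beta_--u)-D(\beta)u, \tag{14}$$
where
$$B(\beta)=\frac1{2\sigma}\sum_y\phi(x_y),\qquad D(\beta)=\frac\mu2\sum_y\Phi(x_y)-B(\beta).$$
By the choice of $\mu$, $S$ vanishes at $(0,u^T)^T$, so this point is $\beta^*$. Appendix B with $v=\beta^*$ gives (C2) and $H=\phi_0I$. Conditions (C1) and (C3) are then clear.

We work on the event of Theorem 4. The constants $C$ in (12) and (13) remain valid when $C_0$ is increased or $c_0$ is decreased.

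*The first term.* By (11), $\phi_0h=-\lambda\hat s-(\xi+\zeta+\rho)$. For large $C_0$ and small $c_0$,
$$\|(\xi+\zeta+\rho)_T\|_2\le C(\varepsilon/C_0+\varepsilon^2)\le\varepsilon/4 .$$
Hence at least $3q/4$ indices $j\in T$ satisfy $|\xi_j+\zeta_j+\rho_j|\le\lambda/2$. Consider such an index. If $\hat\beta_j=0$, then $|h_j|\ge(2q)^{-1/2}\ge\lambda$. Otherwise $|\hat s_j|=1$ and $|h_j|\ge\lambda/(2\phi_0)\ge\lambda$. Therefore
$$\|h_-\|_m\ge(3q/4)^{1/m}\lambda\ge\lambda . \tag{15}$$

*The second term.* Write $t=u^T\beta_--1$ and $r=\|\beta_--u\|_2^2-t^2\ge0$, so that $\sigma^2=(1+t)^2+r$. Near the origin, $D$ is a smooth function of $(t,\beta_0,r)$ that does not depend on $n,p,q$. It is even in $\beta_0$ and vanishes at the origin. Along the three axes:

- If $\beta_0=r=0$, then $D=\mu\Phi(x)-(x+\mu)\phi(x)$ with $x=(1+t)^{-1}-\mu$. At the origin, $\partial_tD=0$ and $\partial_t^2D=(2-\mu)\phi_0$.
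- If $t=r=0$, then $D$ is the average of $\mu\Phi-\phi$ at $1-\mu\pm\beta_0$. At the origin, $\partial_{\beta_0}^2D=\mu\phi_0$.
- If $t=\beta_0=0$, then $D=\mu\Phi(x)-\phi(x)/\sigma$ with $x=(1-\mu)/\sigma$. At the origin, $\partial_rD=\mu\phi_0/2$.

At $\hat\beta$ we have $\|h\|_2^2=t^2+\beta_0^2+r$. For small $c_0$, Taylor's theorem and (15) give
$$D(\hat\beta)=\tfrac{\phi_0}2\{(2-\mu)t^2+\mu\beta_0^2+\mu r\}+O(\|h\|_2^3)\ge\tfrac{\mu\phi_0}4\|h\|_2^2\ge\tfrac{3\mu\phi_0}{16}\varepsilon^2 .$$
The first slope coordinate of (14) reads $B(\hat\beta)h_1=D(\hat\beta)/\sqrt2+S_1(\hat\beta)$. Here $0<B(\hat\beta)\le1$, and (11)–(13) give $|S_1(\hat\beta)|\le2\lambda+C\varepsilon^2/C_0^2$. For large $C_0$ we conclude that $|h_1|\ge c\varepsilon^2-2\lambda$. By (15), $3\|h_-\|_m\ge c\varepsilon^2$, which together with (15) proves the theorem. $\blacksquare$

**Proof of Theorem 6.** We prove the claim for every minimizer. A translation of $X_-$ changes only the intercepts of the minimizers, so we may take $x_0=0$.

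Given $Y=y$, the vector $Z_-$ has density $\phi_\Sigma(z)e^{\psi_y(\theta^Tz)}$, and $W=\theta^TZ_-$ has the sub-Gaussian density $\phi e^{\psi_y}$. The vector $Z_--W\Sigma\theta$ is centered Gaussian with covariance at most $\Sigma$ and is independent of $(Y,W)$. As $\|\Sigma\theta\|_\infty\le1$, the coordinates of $Z_-$ are uniformly sub-Gaussian. Write $\Gamma_\Sigma=\|\Sigma^{-1}\|_\infty\ge1$ and $\bar\alpha=n^{-1}\sum_i\alpha_i$.

For $\alpha\in[0,1]^n$ with $\sum_i\alpha_iY_i=0$, for $s\in[-1,1]^p$, and for every $\beta$,
$$l_n(\beta)\ge\bar\alpha-\Big(\frac1n\sum_i\alpha_iZ_{i-}-\lambda s\Big)^T\beta_- . \tag{16}$$

*Step 1: the optimal value is bounded below.* Let $a_i=\min[1,\exp\{\psi_{Y_i}(-W_i)-\psi_{Y_i}(W_i)\}]$, and put
$$A_y=\frac1n\sum_{i:Y_i=y}a_i,\qquad B_y=\frac1n\sum_{i:Y_i=y}a_iZ_{i-} .$$
The weight $a_i$ turns the conditional density of $Z_{i-}$ into an even function, so $EB_y=0$. Let $v_0=\min_yEA_y>0$. By Hoeffding's inequality for bounded and for sub-Gaussian variables, with probability at least $1-C/p$ we have $A_y\ge v_0/2$ and $\|B_y\|_\infty\le\lambda/2$ for both $y$.

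Take $\alpha_i=a_i\min_yA_y/A_{Y_i}$. Then $\sum_i\alpha_iY_i=0$, and $s$ can be chosen so that the bracket in (16) vanishes. Hence $\min l_n\ge2\min_yA_y\ge v_0$.

*Step 2: locating the solution relative to a hyperplane.* Choose $t_1$ with $P(W>t_1)\le v_0/4$, and set
$$c_1=\min_y\psi_y'(t_1),\qquad\delta=20\,\Gamma_\Sigma\lambda/(c_1v_0).$$
Fix $w\in\mathbb R^p$ with $\|w\|_1\le3$ and $w^T\theta=\delta$. We claim that on the event of Step 1, except with probability $2p^{-2}$, every minimizer satisfies $w^T\beta_-\ge0$.

Let $d=\Sigma^{-1}w$ and $\sigma^2=w^Td$, so that $\|d\|_1\le3\Gamma_\Sigma$ and $\sigma^2\le9\Gamma_\Sigma$. Put $U_i=d^TZ_{i-}$ and $R_i=Z_{i-}-U_iw/\sigma^2$. Let $\mathcal F$ be generated by the pairs $(Y_i,R_i)$.

The dual of minimizing $l_n$ subject to $w^T\beta_-=0$ is to maximize $\bar\alpha$ over
$$\alpha\in[0,1]^n,\quad s\in[-1,1]^p,\quad\sum_i\alpha_iY_i=0,\quad\frac1n\sum_i\alpha_iR_i-\lambda s\in\mathbb Rw .$$
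Its least-norm solution $(\alpha,s)$ is $\mathcal F$-measurable. By linear programming duality, $\bar\alpha$ equals the constrained minimum, so $\bar\alpha\ge\min l_n$. Also $n^{-1}\sum_i\alpha_iZ_{i-}-\lambda s=\eta w$ for a scalar $\eta$. Taking the inner product with $d$ gives
$$\eta\sigma^2=\frac1n\sum_i\alpha_iU_i-\lambda s^Td. \tag{17}$$

Under the reference density $\phi_\Sigma$, the variables $U_i$ and $R_i$ are independent. Hence, given $\mathcal F$, the $U_i$ are independent with densities proportional to
$$\exp\{-x^2/(2\sigma^2)+\psi_{Y_i}(\theta^TR_i+x\delta/\sigma^2)\}.$$
Integration by parts and the monotonicity of $\psi_y'$ give
$$E(U_i\mid\mathcal F)=\delta\,E\{\psi_{Y_i}'(W_i)\mid\mathcal F\}\ge\delta c_1(1-\chi_i),\qquad\chi_i=P(W_i>t_1\mid Y_i,R_i).$$
The $\chi_i$ are independent, lie in $[0,1]$ and have mean at most $v_0/4$. Their average is thus at most $v_0/2$, except with probability $e^{-nv_0^2/8}\le p^{-2}$.

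A density proportional to $e^{-x^2/(2\sigma^2)}$ times a log-concave function has variance at most $\sigma^2$ (Brascamp and Lieb, 1976). This applies to every exponential tilt of the conditional law of $U_i$. So $U_i$ is conditionally sub-Gaussian about its mean, with variance proxy $\sigma^2$. Except with a further probability $p^{-2}$, (17) now yields, for $C_0\ge1$,
$$\eta\sigma^2\ge\delta c_1(\bar\alpha-v_0/2)-2\sigma\sqrt{\log p/n}-3\Gamma_\Sigma\lambda\ge(10-6-3)\Gamma_\Sigma\lambda>0 .$$
By (16), any $\beta$ with $w^T\beta_-<0$ then has $l_n(\beta)>\bar\alpha\ge\min l_n$. This proves the claim.

*Step 3: choosing the hyperplanes.* If $\|\theta\|_\infty\le\delta$, the conclusion holds with bound $2\delta$ for a large enough $\hat c$. Otherwise choose $k$ with $|\theta_k|=\|\theta\|_\infty$, and apply Step 2 to the $2p$ vectors
$$w=\pm e_j+\frac{\delta\mp\theta_j}{\theta_k}\,e_k,\qquad1\le j\le p,$$
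where $e_j$ is the $j$th coordinate vector. Each satisfies $w^T\theta=\delta$ and $\|w\|_1\le3$. With $\hat c=\hat\beta_k/\theta_k$, the inequalities $w^T\hat\beta_-\ge0$ say that $|\hat\beta_j-\hat c\theta_j|\le\hat c\delta$ for all $j$. If $\hat\beta_-\ne0$, this forces $\hat c>0$. $\blacksquare$

**Proof of Theorem 7.** Let $\tilde\beta$ be the least-norm oracle solution. There is a subgradient $g=-n^{-1}\sum_i\alpha_iZ_i\in\partial L_n(\tilde\beta)$ with $g_{T_+}=0$, whose multipliers are functions of $(Z_{iT_+})_{i\le n}$. It suffices to show that

(a) $|\hat\beta_j|\ge a\nu$ for $j\in T$ and $|\hat\beta_j|\le\nu$ for $j\notin T_+$;

(b) $\|g\|_\infty<(1-1/a)\nu$.

Indeed, the objective in (6) then equals $L_n$ on vectors supported on $T_+$. At every other vector it strictly exceeds $L_n(\tilde\beta)$, by the subgradient inequality.

*Case (i).* Statement (a) follows from (4). For (b), let $\tilde h=\tilde\beta-\beta^*$. If $d$ is supported on $T_+$ and $\|d\|_2=A_1\varepsilon$, then (9) and (10) give
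$$L_n(\beta^*+d)-L_n(\beta^*)\ge(\kappa A_1^2/4-1)\varepsilon^2>0 .$$
By convexity $\|\tilde h\|_2\le A_1\varepsilon$, and so $\tilde\beta_-\ne0$.

Define $\tilde\xi,\tilde\zeta,\tilde\rho$ at $\tilde\beta$ as in the proof of Theorem 4. Then $g=H\tilde h+\tilde\xi+\tilde\zeta+\tilde\rho$. Lemma 2(i), the event in (12) and (C2) give $\|\tilde\zeta\|_{(q)}+\|\tilde\rho\|_2\le C\varepsilon^2$.

For $j\notin T_+$, let $v_j$ equal $1$ at $j$, equal $-(H_{T_+T_+})^{-1}H_{T_+j}$ on $T_+$, and vanish elsewhere. Then $\|v_j\|_0\le q+2$, $\|v_j\|_2\le1+K/\kappa$ and $v_j^TH\tilde h=0$. Hence
$$g_j=v_j^Tg=v_j^T(\tilde\xi+\tilde\zeta+\tilde\rho).$$
Apply (2) to the oracle problem, with $u=\pm v_j/\|v_j\|_2$ and $t=3\log p$. This gives $\|g\|_\infty\le C(\lambda+\varepsilon^2)$ with probability at least $1-C/p$. Since $\Gamma\ge1/K$, (b) follows.

*Case (ii).* We have $\beta_-^*=c^*\theta$, where $c^*$ comes from minimizing $E(1-Yb_0-cW)_+$ over $(b_0,c)$. This function is coercive and depends only on $\pi_\pm,\psi_\pm$, so $|c^*|\le C$. Also $\|\theta\|_2\ge K^{-1/2}$ and $|c^*|\|\theta\|_2>r_0$.

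Lemma 3 and Theorem 6, restricted to $T$, give $|\hat c-c^*|\,\|\theta\|_2\le A_1\varepsilon+C\hat c\varepsilon$. Therefore $|\hat c-c^*|\le C\varepsilon(|c^*|+\hat c)$, and $\hat c/c^*\in[1/2,2]$ for small $c_0$. Theorem 6 now gives $|\hat\beta_j-(\hat c/c^*)\beta_j^*|\le\nu$ for all $j\ge1$, which implies (a).

For $j\notin T_+$, (G) gives $Z_{ij}=\gamma_j^TZ_{iT_+}+G_{ij}$ for a fixed vector $\gamma_j$. Here $G_{ij}$ is centered Gaussian, has variance at most one and is independent of $Z_{iT_+}$. Since $g_{T_+}=0$, we get $g_j=-n^{-1}\sum_i\alpha_iG_{ij}$. Thus $\|g\|_\infty\le2\sqrt{\log p/n}$ with probability at least $1-2/p$, and (b) follows. $\blacksquare$

## Appendix B: Discussion of Condition (C2)

The following sufficient condition parallels the usual density condition in quantile regression (Belloni and Chernozhukov, 2011). Suppose $\|\beta^*\|_2\le B$ and $E|u^TZ|^3\le B$ for all unit vectors $u$. Let $v$ satisfy $v_0=0$, $v^T\beta^*=1$ and $\|v\|_2\le B$. Put $W=Z^T\beta^*$ and $U=Z-Wv$. Assume that $W$ has a conditional density $\varphi(\cdot\mid U)$ that is bounded by $B$ and $B$-Lipschitz. Then (C2) holds with $r_0=1/(2B)$, with $K$ depending only on $B$, and with
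$$H=E\{\varphi(1\mid U)(U+v)(U+v)^T\}.$$

To see this, note first that $\|\beta^*_-\|_2\ge1/B$ and that $u^T(U+v)$ has bounded third moment for unit $u$. The latter bounds $\|H\|_{op}$. For $\|d\|_2\le r_0$, let $t=v^Td\in[-\frac12,\frac12]$ and $\Delta=(U+v)^Td/(1+t)$. The event $Z\in V_{\beta^*+d}$ is $\{W\le1-\Delta\}$. Since $S(\beta^*)=0$,
$$u^TS(\beta^*+d)=E\int_{1-\Delta}^1u^T(U+wv)\,\varphi(w\mid U)\,dw .$$
The integrand differs from its value at $w=1$ by at most $B\{B+|u^T(U+v)|\}|w-1|$. By Hölder's inequality, the right side equals
$$u^THd/(1+t)+O(\|d\|_2^2)=u^THd+O(\|d\|_2^2),$$
uniformly over unit $u$. This is (C2).

Taking $v=e_j/\beta_j^*$ shows that one well-behaved feature is enough for the density requirement. Its coefficient should be bounded away from zero, and its conditional density given $Y$ and the other features should be bounded and Lipschitz.

For equally likely Gaussian classes with opposite means and covariance $\Sigma$, take $v_-=\Sigma\beta_-^*/\sigma^2$ with $\sigma^2=\beta_-^{*T}\Sigma\beta_-^*$. Then $W$ is normal and independent of the centered vector $U$, and the Sherman–Morrison formula gives
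$$H^{-1}=\varphi(1)^{-1}\operatorname{diag}\big\{1,\ \Sigma^{-1}+(1-\sigma^{-2})\beta_-^*\beta_-^{*T}\big\}.$$
Suppose the Mahalanobis distance between the classes is fixed and the eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$. Then (C1)–(C3) hold and
$$\Gamma\le C\big(\|\Sigma^{-1}\|_\infty+\|\beta^*\|_1\|\beta^*\|_\infty\big).$$
The last product is bounded, for instance, when the nonzero coefficients have comparable sizes.
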